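\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\title{The Capacity Region of a Class of Degraded Bosonic Gaussian MIMO Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Ex}{\mathbb{E}}
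\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\trianglerighteq}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\begin{document}
\maketitle

\begin{abstract}
We extend the capacity theorem for the degraded Gaussian multiple-input multiple-output (MIMO) broadcast channel to channels whose input and outputs may contain quantum (bosonic) modes. We assume that the noise covariances are positive definite, and that each user's output can be simulated from that of the preceding user by a Gaussian measurement followed by a Gaussian state preparation. We further assume either that the channel to the strongest user also has this measure-and-prepare form, or that the problem is phase-insensitive with a bosonic transmitter and strongest user. Under these assumptions, Gaussian superposition coding achieves the entire capacity region under a covariance constraint, for any number of users and for gain and noise matrices that need not commute. The classical theorem and its compound version form the special case with no modes. We also show that ordinary degradedness is not enough: for an explicit degraded phase-insensitive channel with two users, Gaussian superposition coding is strictly suboptimal at low power, even with time sharing and power control.
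\end{abstract}

\section{Introduction}

In a Gaussian MIMO broadcast channel, every receiver observes a linear function of the transmitted vector in Gaussian noise. The channel is degraded if the receivers can be ordered so that each can simulate the next. Weingarten, Steinberg and Shamai~\cite{WSS} showed by channel enhancement that Gaussian superposition coding is optimal for the degraded channel, and went on to solve the non-degraded case. Ekrem and Ulukus~\cite{EU} gave a proof for the degraded case that replaces enhancement with Fisher information inequalities.

The classical theorem has been extended in several directions. The degraded compound channel, where each message is intended for a group of receivers, is solved for two groups in~\cite{WLSSV} and for any number of groups in~\cite{CL}. Reference~\cite{GN} treats two receivers with a common message, and~\cite{Tan} obtains second-order rates for the scalar channel. In all of these works, the signals are classical random vectors.

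At optical frequencies, an antenna is replaced by a bosonic mode, whose two quadratures do not commute. The transmitter may then send squeezed or entangled states, and a receiver may measure many channel outputs jointly. Reference~\cite{GSE} reduced the capacity region of the single-mode pure-loss broadcast channel to a conjecture on minimum output entropy. Reference~\cite{DP} proved the corresponding entropy bound for tensor powers of entanglement-breaking one-mode attenuators and amplifiers. The recent proof of the entropy photon-number inequality~\cite{OAI} settles the conjecture of~\cite{GSE}, and with it the two-user single-mode pure-loss channel; see also~\cite{BM}. For one user, the multimode capacity is obtained in~\cite{GHG} for phase-insensitive channels and in~\cite{GA} in general. For finite-dimensional channels with measure-and-prepare degradation, single-letter two-user regions are given in~\cite{WDW}.

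These results leave the bosonic MIMO broadcast channel open. The entropy bounds of~\cite{DP,OAI} treat all modes alike, and already in the classical case, a direct use of such a bound does not give the converse for matrix channels~\cite{WSS}. Enhancement does not carry over directly either, because a receiver with reduced noise may violate the uncertainty principle.

Here, we obtain the capacity region for any number of users when the degradation from each user to the next passes through a classical Gaussian observation. Between bosonic receivers, this means that the degrading maps are entanglement breaking. We need one more condition: either the channel to the strongest user also passes through such an observation, or the problem is phase-insensitive with a bosonic transmitter and strongest user. In the latter case, the strongest user may have a pure-loss channel. The result allows groups of receivers, and contains the theorem proved in~\cite{EU} as well as its compound extensions~\cite{WLSSV,CL}. It is complementary to~\cite{OAI}, where the degrading map is not entanglement breaking.

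We then show that some restriction on the degrading maps is unavoidable. We give a three-port channel in which the degrading map keeps one mode and discards another. At low power, sending the weak user's message by on-off keying achieves rates that Gaussian superposition coding cannot reach.

Our converse mixes one copy of the code with $L-1$ copies of an optimal Gaussian scheme, expands the entropies by the chain rule, and lets $L$ grow. Rotating independent copies and appealing to the maximality of an optimizer is an idea from~\cite{GN}. Conditioning on the measurement inside an entanglement-breaking channel is used in~\cite{DP,WDW}. Our limiting step is a discrete form of F\"ollmer's representation of relative entropy (see~\cite{Lehec}), which we derive from the I-MMSE identity~\cite{GSV}.

\section{Channel Model and Main Result}

A {\it system} consists of $c\geq0$ classical real coordinates and $m\geq0$ bosonic modes. Its vector $\X$ of $c+2m$ observables satisfies $[X_a,X_b]=i\Omega_{ab}$, where $\Om=\bzero_c\oplus\J$. Throughout, $\J$ is a direct sum of the appropriate number of blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. A state is a probability law for the classical coordinates together with a conditional density operator for the modes. Its entropy $h$ is the differential entropy of the former plus the average von Neumann entropy of the latter. Logarithms are natural, and second moments are symmetrized.

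We call a real symmetric $\Q$ {\it admissible} if $\Q+\frac i2\Om\succeq\bzero$. Every covariance matrix is admissible, and every admissible matrix is the covariance of a Gaussian state. The vacuum has covariance $\frac12\I$. A Gaussian channel $\Phi$, written as
\begin{align}
\Y=\bH\X+\N
\end{align}
with noise covariance $\Sig$, maps the characteristic function $\chi(\xi)$ to $\chi(\bH^\top\xi)e^{-\xi^\top\Sig\xi/2}$. It exists if and only if $\Sig+\frac i2(\Om'-\bH\Om\bH^\top)\succeq\bzero$, where $\Om'$ belongs to the output system~\cite{Holevo,DW}. We write $\Phi\dg\Phi'$ if $\Phi'$ equals $\Phi$ followed by a Gaussian channel. A matrix $\mathbf{A}$ with even dimensions is {\it phase-insensitive} if $\mathbf{A}\J=\J\mathbf{A}$, and a channel is phase-insensitive if $\bH$ and $\Sig$ are.

Let $\Sig\succ\bzero$, and let $s(\Q)$ be the output entropy for a Gaussian input of covariance $\Q$. Up to a constant that depends only on the output system,
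\begin{align}
s(\Q)=\frac12\int_{-1/2}^{1/2}\log\left|\bH\Q\bH^\top+\Sig+iu\Om'\right|du+\text{const}\label{entropy}
\end{align}
Indeed, a Schur complement separates the classical coordinates, and Williamson's theorem separates the modes. A mode of covariance $\nu\I$ has entropy $g(\nu-\frac12)=1+\frac12\int_{-1/2}^{1/2}\log(\nu^2-u^2)du$, where $g(x)=(x+1)\log(x+1)-x\log x$. The function $s$ is continuous and non-decreasing on admissible matrices.

The broadcast channel has $K$ users. User $k$ is a finite group of receivers, indexed by $j$, with Gaussian channels $\Phi_{kj}$ given by
\begin{align}
\Y_{kj}=\bH_{kj}\X+\N_{kj},\qquad \Sig_{kj}\succ\bzero
\end{align}
We denote the corresponding commutation matrices and entropy functions by $\Om_{kj}$ and $s_{kj}$, and drop $j$ if each group has one receiver. The messages $M_1,\ldots,M_K$ are independent and uniform. A code maps them to an arbitrary state of $n$ inputs such that
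\begin{align}
\frac1n\sum_{t=1}^n\Ex\left[\X_t\X_t^\top\right]\preceq\bS\label{constraint}
\end{align}
where $\bS$ is admissible and the expectation includes the messages. Each receiver of group $k$ decodes $M_k$ by an arbitrary measurement of its own $n$ outputs. The capacity region is the closure of the set of rates achievable with vanishing average error probability. It depends only on the marginal channels $\Phi_{kj}$.

The classical result that we extend is the following.

\begin{Theo}[\cite{WSS,EU}]\label{classical}
Let all systems be classical, $\bH_k=\I$, and $\bzero\prec\Sig_1\preceq\ldots\preceq\Sig_K$. The capacity region consists of the non-negative rate tuples with
\begin{align}
R_k\leq\frac12\log\frac{|\Q_k+\Sig_k|}{|\Q_{k-1}+\Sig_k|},\quad k=1,\ldots,K
\end{align}
for some $\bzero=\Q_0\preceq\Q_1\preceq\ldots\preceq\Q_K=\bS$.
\end{Theo}

By an {\it observation}, we mean a Gaussian channel from the transmitter to a classical system, with positive definite noise covariance.

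\begin{Def}
The broadcast channel is classically degraded if there are observations $\Psi_1,\ldots,\Psi_{K-1}$ such that
\begin{align}
\Phi_{kj}\dg\Psi_k\dg\Phi_{k+1,j'}\quad\text{for all }j,j'\text{ and }k=1,\ldots,K-1\label{degraded}
\end{align}
\end{Def}

With one classical receiver per user, this is ordinary degradedness, as we can take $\Psi_k=\Phi_k$. For classical groups, it is the degradedness through intermediate channels used in~\cite{WLSSV,CL}. With one bosonic receiver per user, it says that the degrading maps can be chosen Gaussian and entanglement breaking, since these are exactly the Gaussian measurements followed by Gaussian preparations~\cite{HolevoEB}. (As $\Sig_k\succ\bzero$, the measurement outcome has positive definite noise covariance once its constant coordinates are deleted.)

A {\it chain} is a tuple $Q=(\Q_0,\ldots,\Q_K)$ with $\Q_0$ admissible and $\Q_0\preceq\ldots\preceq\Q_K=\bS$. We define
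\begin{align}
r_{kj}(Q)&=s_{kj}(\Q_k)-s_{kj}(\Q_{k-1})\\
&=\frac12\int_{-1/2}^{1/2}\log\frac{|\bH_{kj}\Q_k\bH_{kj}^\top+\Sig_{kj}+iu\Om_{kj}|}{|\bH_{kj}\Q_{k-1}\bH_{kj}^\top+\Sig_{kj}+iu\Om_{kj}|}\,du
\end{align}
The Gaussian superposition region $\mathcal G(\bS)$ is the set of non-negative rate tuples for which some chain satisfies $R_k\leq\min_j r_{kj}(Q)$ for all $k$. Both the set of chains and $\mathcal G(\bS)$ are compact. Our main result is as follows.

\begin{Theo}\label{main}
Let the broadcast channel be classically degraded, and let one of the following conditions hold.
\begin{enumerate}
\item[(A)] There is an observation $\Psi_0$ with $\Psi_0\dg\Phi_{1j}$ for all $j$.
\item[(B)] The matrix $\bS$ and all channels $\Phi_{kj}$ are phase-insensitive, and the transmitter and the receivers of user $1$ have no classical coordinates.
\end{enumerate}
Then, the capacity region is $\mathcal G(\bS)$. Under (B), phase-insensitive chains with $\Q_0=\frac12\I$ suffice, i.e., coherent-state codewords are optimal.
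\end{Theo}

For the aligned model of Theorem~\ref{classical}, this takes the following form.

\begin{Cor}\label{aligned}
Let all systems have the same commutation matrix $\Om$, and let $\bH_k=\I$. If $\Sig_1\succ\bzero$ and
\begin{align}
\Sig_k-\Sig_{k-1}\succeq i\Om,\quad k=1,\ldots,K\label{gap}
\end{align}
where $\Sig_0=\bzero$, then the capacity region is $\mathcal G(\bS)$.
\end{Cor}

To see this, give $\Psi_k$ the gain $\I$ and the noise covariance $\frac12(\Sig_k+\Sig_{k+1})$. By (\ref{gap}) and its complex conjugate, half of each noise increment suffices for a measurement, and the other half for a preparation. When $\Om=\bzero$, the choice $\Q_0=\bzero$ is best, and Corollary~\ref{aligned} is exactly Theorem~\ref{classical}.

We mention two more special cases. First, (A) covers every degraded channel with a quantum transmitter and fixed noisy Gaussian measurements at the receivers, by taking $\Psi_{k-1}=\Phi_k$. Second, consider lossy optical MIMO links with invertible complex gain matrices $\T_k$, where $\T_k\T_k^\dagger\prec\I$, and thermal photon-number matrices $\bm\Theta_k\succeq\bzero$. Taking $\Psi_k$ to be heterodyne detection at receiver $k$ shows that (B) applies for phase-insensitive $\bS$ whenever
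\begin{align}
\T_k^{-1}(\bm\Theta_k+\I)\T_k^{-\dagger}\preceq\T_{k+1}^{-1}\bm\Theta_{k+1}\T_{k+1}^{-\dagger},\quad k=1,\ldots,K-1
\end{align}
Here, $\bm\Theta_1=\bzero$ is allowed.

Our second result shows that (\ref{degraded}) cannot be weakened to $\Phi_k\dg\Phi_{k+1}$.

\begin{Theo}\label{counter}
There is a phase-insensitive bosonic Gaussian broadcast channel with one input mode, two receivers and $\Phi_1\dg\Phi_2$ that has the following property. For $\bS=(\frac12+3q)\I$ and every sufficiently small $q>0$, its capacity region contains a point outside the closure of
\begin{align}
\bigcup\ \sum_a p_a\,\mathcal G(\bS_a)\label{timesharing}
\end{align}
where the union is over all finite probability vectors $(p_a)$ and admissible $\bS_a$ with $\sum_ap_a\bS_a\preceq\bS$.
\end{Theo}

The achievability of $\mathcal G(\bS)$ is standard and is given in Appendix~\ref{app:ach}. Section~\ref{sec:two} proves the converse for two receivers under (A), Section~\ref{sec:K} proves it in full, and Section~\ref{sec:counter} proves Theorem~\ref{counter}.

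\section{Proof of Theorem~\ref{main} for $K=2$ under (A)}\label{sec:two}

\subsection{Background}

All entropies below are taken at the outputs of Gaussian channels with positive definite noise covariance, for inputs with finite second moments. They are finite. Indeed, the output characteristic function is integrable, so the classical coordinates have a density bounded by a constant of the channel. This gives a lower bound, and the second moments give an upper bound.

We set $h(\Y|\Y')=h(\Y,\Y')-h(\Y')$. Conditioning on a classical variable amounts to averaging over the conditional states. We use the monotonicity of the relative entropy $D$ under channels, and its consequence that $h(\Y|\Y')$ cannot decrease when a channel is applied to $\Y'$~\cite{Holevo}.

The first lemma is a conditional form of the usual relative entropy proof that Gaussian states maximize entropy~\cite{Holevo}.

\begin{Lem}\label{cross}
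Let $\Lambda$ be a classical random variable, and let $\rho_\Lambda$ be states of $n$ inputs with finite average second moments. Put
\begin{align}
\bC=\frac1n\sum_{t=1}^n\Ex\left[{\rm Cov}(\X_t|\Lambda)\right]\label{avgcov}
\end{align}
Let $\Q$ be admissible, and let $\sigma_\Lambda$ be the Gaussian state with the mean of $\rho_\Lambda$ and covariance $\I_n\otimes\Q$. For a Gaussian channel $\Phi$ with $\Sig\succ\bzero$, we have
\begin{align}
ns(\bC)-\Ex\, D\left(\Phi^{\otimes n}\rho_\Lambda\|\Phi^{\otimes n}\sigma_\Lambda\right)\leq h(\Y^n|\Lambda)\leq ns(\bC)\label{sandwich}
\end{align}
If $\Phi$ and $\Q$ are phase-insensitive, (\ref{sandwich}) also holds with $\bC$ replaced by $\overline\bC=\frac12(\bC+\J\bC\J^\top)$.
\end{Lem}

The second lemma is classical. It says that when a random vector is spread over many Gaussian vectors, the successive conditional laws differ from the Gaussian law essentially only in their means. From now on, $\mathbf O$ is an $L\times L$ orthogonal matrix whose first column has all entries equal to $L^{-1/2}$.

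\begin{Lem}\label{dilution}
Let $\Z'_1$ be a random vector with finite second moments and finite differential entropy. Let $\Z'_2,\ldots,\Z'_L$ be i.i.d.\ $\mathcal N(\bzero,\Gam)$ with $\Gam\succ\bzero$, independent of $\Z'_1$. Put $\Z_i=\sum_lO_{il}\Z'_l$ and $\mathbf m_i=\Ex[\Z_i|\Z^{i-1}]$. Then,
\begin{align}
\lim_{L\to\infty}\sum_{i=1}^L\Ex\, D\left(P_{\Z_i|\Z^{i-1}}\|\mathcal N(\mathbf m_i,\Gam)\right)=0\label{vanish}
\end{align}
\end{Lem}

These two lemmas are proved in Appendices~\ref{app:cross} and~\ref{app:dilution}. The last lemma is needed only under (B) and for Theorem~\ref{counter}.

\begin{Lem}[\cite{GHG}]\label{moe}
For a phase-insensitive Gaussian channel between systems of finitely many bosonic modes, the vacuum minimizes the output entropy among all inputs with finite second moments.
\end{Lem}

\subsection{Proof for $K=2$}\label{sec:proof}

We assume (A), with one receiver per user. Fix a code of length $n$, write $M_k^K=(M_k,\ldots,M_K)$ with $M_{K+1}^K$ empty, and define
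\begin{align}
I_k=\frac1n\left[h(\Y_k^n|M_{k+1}^K)-h(\Y_k^n|M_k^K)\right]\label{info}
\end{align}
By Fano's inequality and the Holevo bound, $R_k\leq I_k+o(1)$ along any reliable sequence of codes. As $\mathcal G(\bS)$ is closed, it suffices to find a chain with $r_k(Q)\geq I_k$ for both users. We choose $Q$ to maximize the continuous function
\begin{align}
\varphi(Q)=\min_k\left[r_k(Q)-I_k\right]
\end{align}
over all chains, and show that $\varphi(Q)\geq0$. The code and $Q$ remain fixed from here on.

We first construct an input consisting of $L$ blocks of length $n$. The first block carries the codeword. Each channel use of the other $L-1$ blocks carries the Gaussian state with covariance $\Q_0$ and mean $\W_1+\W_2$. Here, $\W_k\sim\mathcal N(\bzero,\Q_k-\Q_{k-1})$ are classical vectors, independent across $k$, across channel uses, and of the messages. Let $U_k$ consist of $M_k^K$ and all vectors $\W_l$ with $l\geq k$, and let $U_{K+1}$ be empty. Given $U_{k+1}$, the blocks are in a product state, and each added channel use is Gaussian with covariance $\Q_k$ and a known mean.

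We next apply $\mathbf O$ across the $L$ blocks, coordinate by coordinate. This is a unitary operation on the modes and a rotation of the classical coordinates. It commutes with $nL$ uses of any Gaussian channel, as is seen from the characteristic functions, and it preserves entropy. Let $\Y_k[i]$ and $\Z_k[i]$ denote the outputs of $\Phi_k^{\otimes n}$ and $\Psi_k^{\otimes n}$ on the $i$th rotated block. Then,
\begin{align}
h(\Y_k[1{:}L]|U_{k+1})-h(\Y_k[1{:}L]|U_k)=nI_k+n(L-1)r_k(Q)\label{total}
\end{align}
In every entropy below, each block passes through at most one channel, so no joint measurability is assumed.

Let $T$ be uniform on $\{1,\ldots,L\}$ and independent of everything else. We define the classical variables
\begin{align}
\Lambda_0=(T,U_1,\Z_0[{<}T]),\qquad\Lambda_1=(T,U_2,\Z_1[{<}T]),\qquad\Lambda_2=T
\end{align}
Let $\bC_k$ be the matrix (\ref{avgcov}) for the state of the rotated input block $T$ given $\Lambda_k$. Since $\Psi_0\dg\Psi_1$, each $\Lambda_k$ can be generated from $\Lambda_{k-1}$ by a classical channel. The law of total covariance gives
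\begin{align}
\bC_0\preceq\bC_1\preceq\bC_2\preceq\bS\label{order}
\end{align}
where the last step uses (\ref{constraint}) and the fact that $\mathbf O$ preserves the sum of the second moment matrices of the blocks. Moreover, $\bC_0$ is admissible, being an average of covariance matrices. Hence, $C=(\bC_0,\bC_1,\bS)$ is a chain.

We now bound the first entropy in (\ref{total}). For $k=1,2$, we have
\begin{align}
h(\Y_k[1{:}L]|U_{k+1})&=\sum_{i=1}^Lh(\Y_k[i]\,|\,\Y_k[{<}i],U_{k+1})\\
&\leq L\,h(\Y_k[T]\,|\,\Lambda_k)\label{up1}\\
&\leq nL\,s_k(\bC_k)\label{up2}
\end{align}
where (\ref{up1}) follows from $\Phi_1\dg\Psi_1$ for $k=1$ and from dropping the conditioning for $k=2$, and (\ref{up2}) is the upper bound in Lemma~\ref{cross}.

For the second entropy, let $\rho$ be the state of block $T$ given $\Lambda_{k-1}$, and let $\sigma$ be the Gaussian state with the same mean and covariance $\I_n\otimes\Q_{k-1}$. We have
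\begin{align}
h(\Y_k[1{:}L]|U_k)&=\sum_{i=1}^Lh(\Y_k[i]\,|\,\Y_k[{<}i],U_k)\\
&\geq L\,h(\Y_k[T]\,|\,\Lambda_{k-1})\label{low1}\\
&\geq nL\,s_k(\bC_{k-1})-L\,\Ex\, D\left(\Phi_k^{\otimes n}\rho\|\Phi_k^{\otimes n}\sigma\right)\label{low2}\\
&\geq nL\,s_k(\bC_{k-1})-L\,\Ex\, D\left(\Psi_{k-1}^{\otimes n}\rho\|\Psi_{k-1}^{\otimes n}\sigma\right)\label{low3}
\end{align}
where (\ref{low1}) and (\ref{low3}) both use $\Psi_{k-1}\dg\Phi_k$, and (\ref{low2}) is the lower bound in Lemma~\ref{cross}.

The last term of (\ref{low3}) is classical. On the event $T=i$, its first argument is the law of $\Z_{k-1}[i]$ given $(\Z_{k-1}[{<}i],U_k)$. Its second argument is Gaussian with the same mean and with the covariance $\Gam\succ\bzero$ that $\Psi_{k-1}^{\otimes n}$ produces from $\I_n\otimes\Q_{k-1}$. Now condition on $U_k$ and remove the known means of the added blocks, which changes none of these relative entropies. The vectors $\Z_{k-1}[i]$ are then exactly as in Lemma~\ref{dilution}, where $\Z_1'$ is the output of $\Psi_{k-1}^{\otimes n}$ on the code given $M_k^K$. Thus, the last term of (\ref{low3}), including the factor $L$, is an average of sums of the form (\ref{vanish}) over the finitely many values of $M_k^K$. It is therefore at most $n\epsilon_L$ for both users, where $\epsilon_L\to0$ as $L\to\infty$.

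Substituting (\ref{up2}) and (\ref{low3}) into (\ref{total}), and using $s_2(\bC_2)\leq s_2(\bS)$, we get
\begin{align}
I_k+(L-1)r_k(Q)\leq L\,r_k(C)+\epsilon_L\label{key}
\end{align}
We subtract $LI_k$ from both sides and minimize over $k$ to obtain
\begin{align}
(L-1)\varphi(Q)\leq L\varphi(C)+\epsilon_L\leq L\varphi(Q)+\epsilon_L\label{finish}
\end{align}
where the second inequality holds because $C$ is a chain and $Q$ is a maximizer. Hence, $\varphi(Q)\geq-\epsilon_L$ for every $L$, and so $\varphi(Q)\geq0$, as required.

\section{Extension to the $K$-user Case}\label{sec:K}

The matrices $\bC_k$ above were defined through the observations, and not through the receivers. For this reason, a single chain $C$ serves any number of users and all receivers of a group.

We first assume (A). Define $I_{kj}$ by (\ref{info}) with $\Y_{kj}$ in place of $\Y_k$, and let $Q$ maximize
\begin{align}
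\varphi(Q)=\min_{k,j}\left[r_{kj}(Q)-I_{kj}\right]
\end{align}
We form and rotate $L$ blocks as before, now with means $\W_1+\ldots+\W_K$, and keep the definition of $U_k$. Then, (\ref{total}) holds for every receiver. We set
\begin{align}
\Lambda_k=(T,U_{k+1},\Z_k[{<}T]),\quad k=0,\ldots,K-1,\qquad\Lambda_K=T
\end{align}
and let $\bC_k$ be the corresponding matrices (\ref{avgcov}). Since $\Psi_{k-1}\dg\Phi_{kj}\dg\Psi_k$ for $1\leq k<K$, the argument for (\ref{order}) gives $\bC_0\preceq\ldots\preceq\bC_K\preceq\bS$. Thus, $C=(\bC_0,\ldots,\bC_{K-1},\bS)$ is a chain.

The derivation of (\ref{up2}) used only that $\Phi_k\dg\Psi_k$ or $k=K$. The derivation of (\ref{low3}) used only that $\Psi_{k-1}\dg\Phi_k$. Hence, for all $k$ and $j$,
\begin{align}
h(\Y_{kj}[1{:}L]|U_{k+1})&\leq nL\,s_{kj}(\bC_k)\label{upK}\\
h(\Y_{kj}[1{:}L]|U_k)&\geq nL\,s_{kj}(\bC_{k-1})-n\epsilon_L\label{lowK}
\end{align}
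with a common $\epsilon_L\to0$. These give (\ref{key}) for every receiver, and (\ref{finish}) yields $\varphi(Q)\geq0$. This proves the theorem under (A).

We next assume (B), so that $\Psi_0$ and $\Lambda_0$ are not available. We maximize $\varphi$ only over phase-insensitive chains with $\Q_0=\frac12\I$. Note that an admissible phase-insensitive matrix $\Q$ satisfies
\begin{align}
\Q\succeq\tfrac12\I\label{vacuum}
\end{align}
because it commutes with $i\J$, whose eigenvalues are $\pm1$, and $\Q\pm\frac i2\J\succeq\bzero$. In particular, $\bS\succeq\frac12\I$, and the restricted set of chains is non-empty and compact.

We construct $\bC_1,\ldots,\bC_K$ as above. The map $\bC\mapsto\overline\bC$ preserves order and admissibility, and fixes $\bS$. Together with (\ref{vacuum}), this shows that
\begin{align}
C=\left(\tfrac12\I,\overline\bC_1,\ldots,\overline\bC_{K-1},\bS\right)
\end{align}
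belongs to the restricted set, and that $\overline\bC_K\preceq\bS$. By the last statement of Lemma~\ref{cross}, (\ref{upK}) holds with $\overline\bC_k$ for all $k$, and (\ref{lowK}) holds with $\overline\bC_{k-1}$ for $k\geq2$. For $k=1$, we apply Lemma~\ref{moe} to $\Phi_{1j}^{\otimes nL}$ and get
\begin{align}
h(\Y_{1j}[1{:}L]|U_1)\geq nL\,s_{1j}\left(\tfrac12\I\right)
\end{align}
Therefore, (\ref{key}) and (\ref{finish}) hold again, and the proof of Theorem~\ref{main} is complete.

\section{Proof of Theorem~\ref{counter}}\label{sec:counter}

We split the input mode equally among three ports. Receiver 2 gets one port. Receiver 1 gets the other two, with one photon of classical Gaussian noise added to the second of them. With $\bP=\frac13(\Q-\frac12\I)$, an input of covariance $\Q$ gives the output covariances
\begin{align}
\begin{bmatrix}\bP+\frac12\I&\bP\\ \bP&\bP+\frac32\I\end{bmatrix}\qquad\text{and}\qquad\bP+\tfrac12\I
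\end{align}
at receivers 1 and 2, respectively. Both noise covariances are positive definite, and (B) holds. Discarding the noisy mode shows that $\Phi_1\dg\Phi_2$.

\subsection{The Contribution of the Noisy Mode}

Let $\psi(\bP)=s_1(\Q)-s_1(\frac12\I)-s_2(\Q)$ and $\bE_u=\frac12\I+iu\J$. Taking a Schur complement in (\ref{entropy}), and noting that $s_2(\frac12\I)=0$, we get
\begin{align}
\psi(\bP)=\frac12\int_{-1/2}^{1/2}\log\frac{|\bF_u|}{|\I+\bE_u|}\,du,\qquad\bF_u=\I+2\bE_u-\bE_u(\bP+\bE_u)^{-1}\bE_u
\end{align}
For $\bP=x\I$ and $x\downarrow0$, this becomes
\begin{align}
\psi(x\I)=\int_0^1\log\left(1+\frac{xy}{(x+y)(1+y)}\right)dy=x\log2+O\left(x^2\log\tfrac1x\right)\label{psi}
\end{align}
where we used $\frac{xy}{x+y}=x-\frac{x^2}{x+y}$.

For general $\bP$, the derivative of $\log|\bF_u|$ in a direction $\Del\succeq\bzero$ is
\begin{align}
\tr\left[\bF_u^{-1}\bE_u(\bP+\bE_u)^{-1}\Del(\bP+\bE_u)^{-1}\bE_u\right]\geq0\label{derivative}
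\end{align}
If $|u|\leq\frac14$ and $\tr\bP\leq2$, then $\bE_u\succeq\frac14\I$, $\bP+\bE_u\preceq4\I$ and $\bF_u\preceq3\I$. In that case, (\ref{derivative}) is at least $\tr\Del/768$. Thus, $\psi$ is non-decreasing, and there is an absolute constant $c_0>0$ such that
\begin{align}
\psi(\bP_2)-\psi(\bP_1)\geq c_0(x_2-x_1)\quad\text{if }\bP_1\preceq\bP_2\text{ and }x_2\leq1\label{slope}
\end{align}
Here, $\bP_1,\bP_2$ come from admissible matrices, and $x_k=\frac12\tr\bP_k\geq0$ is the corresponding mean photon number at receiver 2.

We will compare sum rates with
\begin{align}
R^*=s_1(\bS)-s_1(\tfrac12\I)=g(q)+\psi(q\I)
\end{align}

\subsection{An On-Off Scheme}

Let $W_2$ be uniform on $\{0,1\}$, and let $\W_1\sim\mathcal N(\bzero,6q\I)$ be independent of it. We send the coherent state with mean $W_2\W_1$, so that the second moment matrix is $\bS$. Let $\tau_a$ be the thermal state with mean photon number $a$, whose eigenvalues are $\tau_a(l)=a^l/(1+a)^{l+1}$, and let $\omega=\frac12(\tau_0+\tau_{2q})$. By Appendix~\ref{app:ach}, the capacity region contains the pair
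\begin{align}
R_1=\tfrac12\left[g(2q)+\psi(2q\I)\right],\qquad R_2=h(\omega)-\tfrac12g(2q)
\end{align}
Since $\omega$ has mean photon number $q$, we have $h(\omega)=g(q)-D(\omega\|\tau_q)$. For $a,b\in\{0,2q\}$, summing a geometric series gives
\begin{align}
\sum_{l\geq0}\frac{\tau_a(l)\tau_b(l)}{\tau_q(l)}=\left(1-\frac{(a-q)(b-q)}{q(1+q)}\right)^{-1}
\end{align}
Therefore, $D(\omega\|\tau_q)\leq\chi^2(\omega\|\tau_q)=q^2/(1+2q)$. Using (\ref{psi}) and $g(x)=x\log(e/x)+O(x^2)$, we obtain
\begin{align}
R_2=q\log2+O(q^2),\qquad R_1+R_2\geq R^*-O\left(q^2\log\tfrac1q\right)\label{onoff}
\end{align}

\subsection{A Bound for Gaussian Schemes}

Every point of (\ref{timesharing}) is dominated by a pair $r_k=\Ex[s_k(\Q_k)-s_k(\Q_{k-1})]$, $k=1,2$. Here, $\Q_0\preceq\Q_1\preceq\Q_2$ are admissible random matrices that take finitely many values, with $\Ex\Q_2\preceq\bS$. Let $\delta=R^*-r_1-r_2$. By Lemma~\ref{moe}, $s_1(\Q_0)\geq s_1(\frac12\I)$, and so
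\begin{align}
\delta\geq\Ex\left[s_1(\bS)-s_1(\Q_2)\right]+\Ex\left[\psi(\bP_2)-\psi(\bP_1)\right]\label{deficit}
\end{align}
Let $\sigma_\Q$ be the centered Gaussian state of covariance $\Q$. For $q\leq e^{-3}$, we have
\begin{align}
\Ex\left[s_1(\bS)-s_1(\Q_2)\right]&\geq\Ex\, D(\Phi_1\sigma_{\Q_2}\|\Phi_1\sigma_\bS)\label{c1}\\
&\geq\Ex\, D(\Phi_2\sigma_{\Q_2}\|\tau_q)\label{c2}\\
&\geq\Ex\left[x_2\mathbf 1\{x_2>1\}\right]\label{c3}
\end{align}
where (\ref{c1}) holds because the cross entropy $\ell_\bS$ of Appendix~\ref{app:cross} is affine and non-decreasing, and (\ref{c2}) is data processing. For (\ref{c3}), the relative entropy in (\ref{c2}) is non-negative and is at least $x_2\log(1+1/q)-g(x_2)$, while $g(x)\leq2x$ for $x\geq1$. Combining (\ref{slope}), (\ref{deficit}) and (\ref{c3}) gives $\delta\geq0$ and
\begin{align}
\Ex\left[x_2\mathbf 1\{x_2>1\}\right]\leq\delta,\qquad\Ex\left[(x_2-x_1)\mathbf 1\{x_2\leq1\}\right]\leq\delta/c_0\label{small}
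\end{align}

We now bound $r_2$. If $x_2>1$, then $s_2(\Q_2)-s_2(\Q_1)\leq g(x_2)\leq2x_2$. If $x_2\leq1$, put $\V_k=\bP_k+\frac12\I$ and $\nu_k=|\V_k|^{1/2}\geq\frac12$, so that $s_2(\Q_k)=g(\nu_k-\frac12)$. As $\V_1\preceq\V_2$ are positive definite $2\times2$ matrices,
\begin{align}
\nu_2-\nu_1\leq|\V_2|-|\V_1|\leq\tr\V_2\,\tr(\V_2-\V_1)\leq6(x_2-x_1)
\end{align}
Since $g$ is increasing and concave with $g(0)=0$, it follows that $s_2(\Q_2)-s_2(\Q_1)\leq g(6(x_2-x_1))$. Jensen's inequality and (\ref{small}) now give
\begin{align}
r_2\leq2\delta+g(6\delta/c_0)\label{gaussbound}
\end{align}
The right-hand side is continuous and increasing in $\delta$. Hence, every pair $(R_1,R_2)$ in the closure of (\ref{timesharing}) satisfies the same bound with $\delta=R^*-R_1-R_2$. For the pair in (\ref{onoff}), this would force $R_2=O(q^2\log^2\frac1q)$, which is false for small $q$. This proves Theorem~\ref{counter}.

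\section{Conclusions}

We showed that Gaussian superposition coding achieves the capacity region of classically degraded Gaussian MIMO broadcast channels with classical and bosonic coordinates, provided that (A) or (B) holds. The classical degraded and degraded compound channels are special cases. We also showed that the conclusion can fail when the degrading map preserves even one mode. Our proof does not cover classically degraded channels that satisfy neither (A) nor (B), and we have not determined the capacity region of the channel in Theorem~\ref{counter}.

\appendix

\section{Proof of Lemma~\ref{cross}}\label{app:cross}

Let $\sigma_\Q$ be the centered Gaussian state of covariance $\Q$. The output $\Phi\sigma_\Q$ has positive definite covariance. We subtract from its modes their conditional mean given the classical coordinates, and then apply a Gaussian unitary and a rotation of the classical coordinates. These operations are linear and reversible, and they preserve entropy. By Williamson's theorem, they can be chosen to turn $\Phi\sigma_\Q$ into a product of scalar Gaussian laws and thermal modes.

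Consequently, for any centered input $\rho$ of covariance $\bC$, the expectation of $-\log\Phi\sigma_\Q$ in the state $\Phi\rho$ is
\begin{align}
\ell_\Q(\bC)=\kappa+\sum_a\beta_an_a(\bC)
\end{align}
Here, $\kappa$ and $\beta_a>0$ do not depend on $\rho$. Each $n_a(\bC)\geq0$ is the variance of one of the new classical coordinates or the mean photon number of one of the new modes, and is affine and non-decreasing in $\bC$. If a thermal factor is the vacuum, we put $\beta_a=\infty$ with $\infty\cdot0=0$. This is the correct value, since $n_a(\bC)=0$ exactly when that mode of $\Phi\rho$ is in the vacuum, and the relative entropy is infinite otherwise.

Taking $\rho=\sigma_\bC$ and using $D\geq0$, we get
\begin{align}
\ell_\Q(\bC)\geq s(\bC),\qquad\ell_\bC(\bC)=s(\bC)\label{ell}
\end{align}
In the setting of the lemma, $\sigma_\Lambda$ is a product over the channel uses and has the same mean as $\rho_\Lambda$. Summing over the uses and averaging over $\Lambda$ gives
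\begin{align}
\Ex\, D\left(\Phi^{\otimes n}\rho_\Lambda\|\Phi^{\otimes n}\sigma_\Lambda\right)=n\ell_\Q(\bC)-h(\Y^n|\Lambda)\label{identity}
\end{align}
The lower bound in (\ref{sandwich}) follows from (\ref{ell}) and (\ref{identity}). The upper bound follows by choosing $\Q=\bC$ in (\ref{identity}).

If $\Phi$ and $\Q$ are phase-insensitive, the rotation $\J$ commutes with $\Phi$ and fixes $\Phi\sigma_\Q$. Hence, $\ell_\Q(\bC)=\ell_\Q(\J\bC\J^\top)=\ell_\Q(\overline\bC)\geq s(\overline\bC)$. This gives the lower bound with $\overline\bC$, and the choice $\Q=\overline\bC$ gives the upper bound.

\section{Proof of Lemma~\ref{dilution}}\label{app:dilution}

After a linear change of variables, we may assume that $\Gam=\I$. Write $\Z=\Z_1'\in\mathbb R^d$ and $\gamma=\mathcal N(\bzero,\I)$, and let $\eta_L\geq0$ be the sum in (\ref{vanish}). The rotation invariance of $\gamma^{\otimes L}$ and the chain rule give
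\begin{align}
D(P_\Z\|\gamma)=\sum_{i=1}^L\Ex\, D\left(P_{\Z_i|\Z^{i-1}}\|\gamma\right)=\eta_L+\frac12\sum_{i=1}^L\Ex\|\mathbf m_i\|^2
\end{align}
The left-hand side is finite. Thus, it suffices to show that
\begin{align}
\liminf_{L\to\infty}\sum_{i=1}^L\Ex\|\mathbf m_i\|^2\geq2D(P_\Z\|\gamma)\label{goal}
\end{align}

The vectors $\Z_i-\Z/\sqrt L$ are centered, jointly Gaussian and independent of $\Z$, with covariances $(\delta_{il}-1/L)\I$. Hence, $\Z_1,\ldots,\Z_L$ are exchangeable and sum to $\sqrt L\Z$. For $t=i/L<1$, we can write
\begin{align}
\V_t=\frac1{\sqrt L}\sum_{l\leq i}\Z_l=t\Z+\sqrt{t(1-t)}\,\N
\end{align}
with $\N\sim\gamma$ independent of $\Z$. By exchangeability,
\begin{align}
\Ex[\Z_{i+1}|\V_t]=\frac{\Ex[\Z|\V_t]-\V_t}{\sqrt L\,(1-t)}
\end{align}
Since $\V_t$ is a function of $\Z^i$, Jensen's inequality gives $\Ex\|\mathbf m_{i+1}\|^2\geq v(i/L)/L$, where
\begin{align}
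v(t)=\frac{\Ex\|\Ex[\Z|\V_t]-\V_t\|^2}{(1-t)^2}=\Ex\|\Z\|^2+\frac{td}{1-t}-\frac{{\rm mmse}\left(\frac t{1-t}\right)}{(1-t)^2}
\end{align}
Here, ${\rm mmse}(\theta)$ is the minimum mean square error in estimating $\Z$ from $\sqrt\theta\Z+\N$, and the second equality is the orthogonality principle.

The function $v$ is non-negative. It is Riemann integrable on $[0,a]$ for $0<a<1$, because ${\rm mmse}$ is bounded and monotone. Therefore, the left-hand side of (\ref{goal}) is at least
\begin{align}
\int_0^av(t)\,dt&=a\,\Ex\|\Z\|^2-ad-d\log(1-a)-2I\left(\Z;\sqrt a\Z+\sqrt{1-a}\,\N\right)\label{immse}\\
&=2D\left(P_{\sqrt a\Z+\sqrt{1-a}\N}\,\|\,\gamma\right)\label{smooth}
\end{align}
where (\ref{immse}) uses the identity $2I(\Z;\sqrt\theta\Z+\N)=\int_0^\theta{\rm mmse}(\theta')d\theta'$, valid for finite second moments~\cite{GSV}. We get (\ref{smooth}) by writing the mutual information as a difference of differential entropies. Letting $a\to1$ and using the lower semicontinuity of relative entropy under weak convergence proves (\ref{goal}).

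\section{Achievability}\label{app:ach}

This is superposition coding, as in~\cite{GSE,YHD}. It needs only that $\Phi_{kj}\dg\Phi_{lj'}$ for $k<l$. Let $W_1,\ldots,W_K$ be independent classical variables. Let the input be the Gaussian state with covariance $\Q_0$ and mean $f(W_1,\ldots,W_K)$, where $\Ex[ff^\top]\preceq(1-\epsilon)(\bS-\Q_0)$ for some $\epsilon\in(0,1)$. We claim that the rates
\begin{align}
R_k<\min_jI(W_k;\Y_{kj}|W_{k+1},\ldots,W_K),\quad k=1,\ldots,K\label{ach}
\end{align}
are achievable.

For each $k$, draw an independent codebook with i.i.d.\ entries distributed as $W_k$, and apply $f$ letter by letter. The second moment matrix of the transmitted means, averaged over time and messages, has its range in that of $\bS-\Q_0$ and converges in probability to $\Ex[ff^\top]$. Hence, (\ref{constraint}) holds with probability tending to one.

Receiver $(k,j)$ decodes $M_K,\ldots,M_k$ in this order. Consider layer $l\geq k$, and average over the codebooks of the other layers. The channel from $W_l$ to $(\Y_{kj},W_{l+1},\ldots,W_K)$ is then memoryless, and its Holevo information exceeds $R_l$ by (\ref{ach}) and data processing. The random coding theorem for classical-quantum channels~\cite{Holevo,HN} states that an i.i.d.\ codebook of rate below the Holevo information has vanishing expected error probability. It thus gives a measurement that recovers $M_l$ when the higher layers are known. By the gentle measurement lemma~\cite{Winter}, a measurement that succeeds with probability $1-\eta$ can be performed so as to change the state by $O(\sqrt\eta)$ in trace norm. Therefore, these finitely many measurements also succeed in sequence with probability tending to one. A union bound over the receivers proves the claim.

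For a chain $Q$, take $\W_k\sim\mathcal N(\bzero,\Q_k-\Q_{k-1})$ and $f=\sqrt{1-\epsilon}\sum_k\W_k$. As $\epsilon\to0$, the right-hand side of (\ref{ach}) tends to $\min_jr_{kj}(Q)$, so that $\mathcal G(\bS)$ is achievable. The choice $f=\sqrt{1-\epsilon}\,W_2\W_1$ gives the on-off rates of Section~\ref{sec:counter} in the same way.

\begin{thebibliography}{99}

\bibitem{WSS} H. Weingarten, Y. Steinberg, and S. Shamai. The capacity region of the Gaussian multiple-input multiple-output broadcast channel. {\it IEEE Trans. Inf. Theory}, 52(9), 2006.

\bibitem{EU} E. Ekrem and S. Ulukus. An alternative proof for the capacity region of the degraded Gaussian MIMO broadcast channel. arXiv:1002.4022, 2010.

\bibitem{WLSSV} H. Weingarten, T. Liu, S. Shamai, Y. Steinberg, and P. Viswanath. The capacity region of the degraded multiple-input multiple-output compound broadcast channel. {\it IEEE Trans. Inf. Theory}, 55(11), 2009.

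\bibitem{CL} H.-F. Chong and Y.-C. Liang. An extremal inequality and the capacity region of the degraded compound Gaussian MIMO broadcast channel with multiple users. {\it IEEE Trans. Inf. Theory}, 60(10), 2014.

\bibitem{GN} Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. {\it IEEE Trans. Inf. Theory}, 60(4), 2014.

\bibitem{Tan} V. Y. F. Tan. Second-order asymptotics for the scalar Gaussian broadcast channel. arXiv:2611.01583, 2026.

\bibitem{GSE} S. Guha, J. H. Shapiro, and B. I. Erkmen. Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture. {\it Phys. Rev. A}, 76:032303, 2007.

\bibitem{DP} G. De Palma. New lower bounds to the output entropy of multi-mode quantum Gaussian channels. {\it IEEE Trans. Inf. Theory}, 65(9), 2019. arXiv:1805.12469.

\bibitem{OAI} OpenAI. The entropy photon-number inequality. Preprint, github.com/openai/math, September 2026.

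\bibitem{BM} S. Beigi and H. Mehrabi. From qubit tensorization to Gaussian optimizers in bosonic systems. arXiv:2610.28902, 2026.

\bibitem{GHG} V. Giovannetti, A. S. Holevo, and R. Garc\'ia-Patr\'on. A solution of Gaussian optimizer conjecture for quantum channels. {\it Commun. Math. Phys.}, 334, 2015. arXiv:1312.2251.

\bibitem{GA} Y. Gao and G. Adesso. Entanglement cost and classical capacity of multimode Gaussian states and channels. arXiv:2611.22915, 2026.

\bibitem{WDW} Q. Wang, S. Das, and M. M. Wilde. Hadamard quantum broadcast channels. {\it Quantum Inf. Process.}, 16:248, 2017.

\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(3), 2013.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inf. Theory}, 51(4), 2005.

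\bibitem{Holevo} A. S. Holevo. {\it Quantum Systems, Channels, Information}. De Gruyter, 2nd edition, 2019.

\bibitem{DW} L. Dammeier and R. F. Werner. Quantum-classical hybrid systems and their quasifree transformations. {\it Quantum}, 7:1068, 2023.

\bibitem{HolevoEB} A. S. Holevo. Entanglement-breaking channels in infinite dimensions. {\it Probl. Inf. Transm.}, 44(3), 2008.

\bibitem{YHD} J. Yard, P. Hayden, and I. Devetak. Quantum broadcast channels. {\it IEEE Trans. Inf. Theory}, 57(10), 2011.

\bibitem{HN} M. Hayashi and H. Nagaoka. General formulas for capacity of classical-quantum channels. {\it IEEE Trans. Inf. Theory}, 49(7), 2003.

\bibitem{Winter} A. Winter. Coding theorem and strong converse for quantum channels. {\it IEEE Trans. Inf. Theory}, 45(7), 1999.

\end{thebibliography}
\end{document}
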